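# A Short Proof of Bayes Consistency for Binary Prototypes

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we give a short proof that the binary prototype classifier of Zhong et al. is Bayes consistent. This classifier learns an $r$-bit hash function and a set of binary prototypes by minimizing a tanh-relaxed margin loss, and predicts by Hamming distance. We consider two classes on the unit sphere of $\mathbb R^d$, with $d\ge2$ fixed, and assume that slabs around the learned hyperplanes have mass at most proportional to their width. We show that the risk of a global minimizer converges almost surely to the Bayes risk, provided that the numbers of bits and prototypes tend to infinity, $r^{d-1}$ is of smaller order than the sample size, the margin and offset are small, and the tanh is steep enough. These conditions include the original parameter choice. The proof consists of one histogram bound and one compactness argument, and its only concentration tool is Hoeffding's inequality.

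## 1 Introduction

Nearest neighbor classification becomes much cheaper when the training set is replaced by a few prototypes and the distance by a Hamming distance. Zhong et al. [9] proposed learning the hash function and the prototypes together, and showed that the resulting classifier is Bayes consistent (Theorem 1 in [9]). Two features make this nontrivial. Training uses $\tanh$ while prediction uses $\operatorname{sign}$, and the number of prototypes may be proportional to the sample size $N$.

The proof in [9] controls the relaxed loss by Rademacher complexity, using the contraction lemma and covering numbers of Lipschitz classes. It then bounds the optimal training loss through a nearly optimal Lipschitz function, a random subsample and a quantitative sphere-covering theorem. A separate step passes from $\tanh$ to $\operatorname{sign}$. The errors of these steps are balanced by a choice of exponents.

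We replace this with two observations.

- **A test error away from the hashing hyperplanes forces full training loss on a whole cell of a fixed grid.** So the risk is bounded by the training loss, the error of one histogram, and the mass near the hyperplanes. This handles generalization and rounding together, for any number of prototypes.
- **One fixed competitor is enough.** Up to mass $\epsilon$, the two Bayes regions are disjoint compact sets, and finitely many hyperplanes separate them with a margin. These hyperplanes depend on neither the sample nor $N$, so the law of large numbers bounds the optimal training loss.

The proof uses no result from [9]. We worked from the appendix of [9] and did not have its main text. The objective, assumption and parameter values below are therefore the ones used in the proofs of that appendix, and we state them in full.

## 2 Related Work

**Binary prototypes.** The classifier and its consistency theorem are due to [9], and we know of no other proof. We keep two elementary ideas from it. The first is that $\tanh$ is exponentially close to $\operatorname{sign}$ outside thin slabs (Lemma 6 there). The second is that a net of directions separates distant points, and that one separating bit gives a margin when the codes of the points serve as prototypes (Appendix A.5 there). We apply the second idea at a fixed scale to compact sets, which removes the need for a subsample or a covering estimate.

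**Consistent nearest neighbor rules.** The ramp loss and the comparison with Lipschitz functions appear in the analysis of a margin-regularized 1-NN rule by Kontorovich and Weiss [6]. Other consistent rules use sample compression [5], Voronoi partitions [3] or locality-sensitive hashing [2]. They do not minimize the relaxed objective considered here.

**Histogram methods.** A union bound over all unions of cells is a standard device for histogram rules [1, 7]. Classifiers built on hyperplane arrangements, without a relaxation, are studied in Chapter 30 of [1]. Approximating a set from inside by grid cells is the classical bracketing idea; see Chapter II of [8]. Our contribution is to apply it to the set on which the relaxed loss equals one.

## 3 Problem Formulation

Fix $d\ge2$ and let $\mathcal S$ be the unit sphere of $\mathbb R^d$. Let $(x_1,y_1),(x_2,y_2),\dots$ be i.i.d. with Borel law $P$ on $\mathcal S\times\{\pm1\}$. Write $\mu$ for the marginal on $\mathcal S$, $\hat P$ for the empirical measure of the first $N$ pairs, and $R^*$ for the Bayes risk.

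A pair $(W,B)$ is *feasible* if $W\in\mathbb R^{r\times d}$ has unit rows $w_1,\dots,w_r$, and $B$ consists of two nonempty lists $B^+,B^-$ of prototypes in $\{\pm1\}^r$, of total length $m$. Repetitions are allowed. Given an offset $\nu\ge0$ and a steepness $\gamma>0$, define

$$
s_B(u)=\max_{b\in B^+}u^Tb-\max_{b\in B^-}u^Tb-\nu \qquad (u\in\mathbb R^r),
$$

$$
f_{W,B}(x)=s_B(\operatorname{sign}(Wx)),\qquad \tilde f_{W,B}(x)=s_B(\tanh(\gamma Wx)).
$$

Here $\operatorname{sign}$ and $\tanh$ act on each coordinate, and $\operatorname{sign}(0)=1$. For $0<\nu<1$, the score $f_{W,B}$ never vanishes, and its sign is the label of a nearest prototype in Hamming distance. Since the prototypes have entries $\pm1$,

$$
|s_B(u)-s_B(u')|\le 2\|u-u'\|_1. \tag{1}
$$

For $\alpha>0$ and $0<\xi<1$, put $a=\alpha(1-\xi)$. The ramp loss $\Phi$ equals $1$ on $(-\infty,a]$, equals $0$ on $[\alpha,\infty)$, and is linear in between. The training loss and the risk are

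$$
\hat L(W,B)=\frac1N\sum_{i=1}^N\Phi\big(y_i\tilde f_{W,B}(x_i)\big),\qquad
R(W,B)=P\{(x,y):y f_{W,B}(x)\le0\}.
$$

A zero score counts as an error, so $R(W,B)\ge R^*$. Let $(W^*,B^*)$ be any minimizer of $\hat L$ over feasible pairs. One exists, because $\hat L$ is continuous in $W$ on a compact set and $B$ has finitely many values.

## 4 Consistency Analysis

**Assumption 1.** *There is a constant $C$, independent of $N$, such that almost surely every row $w$ of $W^*$ satisfies*

$$
\mu\{x:|w^Tx|\le\theta\}\le C\theta\qquad\text{for all }\theta>0.
$$

If $\mu$ has a bounded density on the sphere, for example, this inequality holds for all unit vectors $w$. Nothing is assumed about the conditional law of the label.

**Theorem 1** (Bayes consistency)**.** *Suppose that Assumption 1 holds, and that the parameters are deterministic functions of $N$ such that*

1. *$r\to\infty$, $m\to\infty$ and $r^{d-1}/N\to0$;*
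2. *$\alpha+\nu\le1$ for all large $N$;*
3. *$\gamma/\big(r\log(r/a)\big)\to\infty$.*

*Then $R(W^*,B^*)\to R^*$ almost surely. The same holds if the lengths of $B^+$ and $B^-$ are prescribed separately and both tend to infinity.*

**Relation to the original parameters.** Appendix A.2 of [9] takes $m=\beta N$ for a constant $\beta>0$, and

$$
\alpha=\nu=32N^{-\frac1{16d^2}},\qquad \xi\asymp N^{-\frac1{32d}},\qquad r\asymp N^{\frac1{16d}},\qquad \gamma\asymp N^{\frac3{32d}}.
$$

Then $r^{d-1}=O(N^{1/16})$ and $r\log(r/a)=O(N^{2/(32d)}\log N)=o(\gamma)$, so Theorem 1 applies.

The values of $r$ and $\gamma$ are given there as lower bounds, and the larger values that its proof allows are also covered. Its Eq. (26), with vanishing error, forces $(r\gamma)^{2d}=o(N)$ and hence $r^{d-1}=o(N)$. Its requirement $\gamma\ge\frac{C_1r}{2\delta}\log\frac{32r}{\nu}$, with $\delta\to0$, implies condition 3 because $a\ge\nu/2$ for large $N$.

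Theorem 1 follows from two lemmata, one for each observation in the introduction. Both are deterministic, and neither uses Assumption 1.

**Lemma 1** (Risk is bounded by the relaxed training loss)**.** *Let $\theta>0$ satisfy $4re^{-2\gamma\theta}\le a$. Partition $\mathcal S$ into finitely many Borel cells of diameter at most $\theta$. Call $A\times\{y\}$ a block if $A$ is a cell and $y=\pm1$, and let $\Delta$ be the maximum of $P(E)-\hat P(E)$ over all unions $E$ of blocks. Then every feasible pair satisfies*

$$
R(W,B)\le\hat L(W,B)+\Delta+\sum_{k=1}^r\mu\{x:|w_k^Tx|\le2\theta\}.
$$

**Lemma 2** (A fixed competitor)**.** *Assume conditions 1–3, and let $\epsilon>0$. There is a Borel set $G\subset\mathcal S\times\{\pm1\}$, independent of $N$, with $P(G)\ge1-R^*-\epsilon$ and the following property. For all large $N$, some feasible pair satisfies $y\tilde f_{W,B}(x)\ge\alpha$ for all $(x,y)\in G$.*

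## 5 Conclusion

Consistency of binary prototypes follows from the convergence of one histogram and the law of large numbers for one set. The argument needs no upper bound on $\gamma$ or $m$, and no condition on how fast $m$ grows. The result concerns minimizers of the training loss. It gives no convergence rate and does not address how to compute them.

# Appendix

## A Proofs

We use the Borel–Cantelli lemma, the strong law of large numbers, and the inner regularity of $\mu$ (every Borel set has compact subsets of arbitrarily close measure). The only other tool is the following.

**Lemma 3** (Hoeffding's inequality, Theorem 1 in [4])**.** *For a fixed Borel set $E$ and $\epsilon>0$,*

$$
\Pr\big[P(E)-\hat P(E)>\epsilon\big]\le e^{-2N\epsilon^2}.
$$

### A.1 Proof of Theorem 1

*Proof.* Fix $\epsilon\in(0,1)$ and set $\theta=\epsilon/r$. By condition 3, $4re^{-2\gamma\theta}\le a$ for all large $N$.

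Cut the faces of $[-1,1]^d$ into $M=2d\lceil2\sqrt d/\theta\rceil^{d-1}$ equal $(d-1)$-dimensional cubes, each of diameter at most $\theta$. Project them radially onto $\mathcal S$, assigning each shared point to the first piece that contains it. Outside the open unit ball, radial projection is the nearest-point map onto the closed ball, so it does not increase distances. This gives a partition as in Lemma 1, with at most $M=O(r^{d-1})=o(N)$ cells.

There are at most $4^M$ unions of blocks. By Lemma 3,

$$
\Pr[\Delta>\epsilon]\le4^Me^{-2N\epsilon^2},
$$

which is summable in $N$. So almost surely $\Delta\le\epsilon$ for all large $N$.

Take $G$ from Lemma 2. For large $N$, the pair given by that lemma has zero loss on $G$, so optimality gives $\hat L(W^*,B^*)\le1-\hat P(G)$. Lemma 1 and Assumption 1 now give, almost surely for all large $N$,

$$
R^*\le R(W^*,B^*)\le 1-\hat P(G)+\epsilon+2C\epsilon.
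$$

Since $G$ is fixed, $1-\hat P(G)\to1-P(G)\le R^*+\epsilon$ almost surely. Hence $\limsup_N R(W^*,B^*)\le R^*+(2C+2)\epsilon$ almost surely. Let $\epsilon\to0$ along a sequence. □

### A.2 Proof of Lemma 1

*Proof.* Let $E$ be the union of the blocks on which $\Phi(y\tilde f_{W,B}(x))$ is identically $1$. Since $\Phi\ge0$,

$$
P(E)\le\hat P(E)+\Delta\le\hat L(W,B)+\Delta.
$$

It therefore suffices to show that $(x,y)\in E$ whenever $yf_{W,B}(x)\le0$ and $|w_k^Tx|>2\theta$ for all $k$.

Let $x'$ be any point in the cell of such an $x$. Then each $w_k^Tx'$ has the same sign as $w_k^Tx$, and $|w_k^Tx'|>\theta$. Since $1-\tanh t\le2e^{-2t}$,

$$
\|\tanh(\gamma Wx')-\operatorname{sign}(Wx)\|_1\le2re^{-2\gamma\theta}.
$$

By Eq. (1),

$$
y\tilde f_{W,B}(x')\le yf_{W,B}(x)+4re^{-2\gamma\theta}\le a.
$$

So the loss equals $1$ on the whole block containing $(x,y)$, and $(x,y)\in E$. □

### A.3 Proof of Lemma 2

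*Proof.* Let $g:\mathcal S\to\{\pm1\}$ be a Borel Bayes classifier. The sphere is uncountable, so it has two points of mass zero. By changing $g$ at these points, we may assume that it takes both values. By inner regularity there are nonempty compact sets $K_y\subset\{g=y\}$ with $\mu(K_+\cup K_-)\ge1-\epsilon$. Put

$$
G=\{(x,y):x\in K_y\}.
$$

Then $P(G)\ge P\{y=g(x)\}-\epsilon=1-R^*-\epsilon$.

Let $4\rho>0$ be the distance between $K_+$ and $K_-$. By compactness, choose unit vectors $w_1,\dots,w_n$ such that every unit vector is within $\rho$ of one of them. For $x\in K_y$ and $x'\in K_{-y}$, the unit vector $v=(x-x')/\|x-x'\|$ satisfies

$$
v^Tx=-v^Tx'=\tfrac12\|x-x'\|\ge2\rho.
$$

Taking $w_k$ within $\rho$ of $v$, we get

$$
w_k^Tx\ge\rho\qquad\text{and}\qquad w_k^Tx'\le-\rho. \tag{2}
$$

Neither $n$ nor $\rho$ depends on $N$. For large $N$, let $W$ have the rows $w_1,\dots,w_n$, followed by $r-n$ copies of $w_1$. Let $B^y$ list the codes $\operatorname{sign}(Wx)$ for $x\in K_y$. Each list has at most $2^n$ distinct codes, so for large $N$ repetitions bring the lists to the required total length, or to their prescribed lengths.

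Now let $(x,y)\in G$, and put $u=\tanh(\gamma Wx)$ and $b=\operatorname{sign}(Wx)\in B^y$. Every $b'\in B^{-y}$ is the code of some $x'\in K_{-y}$. Since $u_kb_k=|u_k|$ for all $k$, Eq. (2) gives

$$
u^Tb-u^Tb'=2\sum_{k:\,b_k\ne b'_k}|u_k|\ge2\tanh(\gamma\rho).
$$

Thus $y\tilde f_{W,B}(x)\ge2\tanh(\gamma\rho)-\nu$. The conditions imply $\gamma\to\infty$, so for large $N$ this is at least $1-\nu\ge\alpha$. □
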